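# The Exact Sample Complexity Exponent of the Model-Based Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dynamics are known, the policy gradient can be estimated by backpropagating through sampled rollouts and averaging. Bastani (2020) placed the worst-case number of rollouts between roughly $L^{2T}$ and $L^{10T}$, where $L$ is a Lipschitz constant and $T$ is the horizon, and suggested that stabilizing policies avoid this growth. We determine the exact exponential rate for every individual nondegenerate system with bounded dynamics and Gaussian noise. Our lower bound holds with probability tending to one, and the rate generally differs from that of the variance. As a consequence, on a smoothed pendulum, every analytic policy with an output bias needs exponentially many rollouts, while finite differences need polynomially many. For stabilizing policies, the rate stays positive as the noise vanishes, and it is set by the saddle points of the closed loop.

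## 1 Introduction

Backpropagating through a known model is often treated as the ideal way to estimate a policy gradient. Bastani (2020) takes this *model-based* estimator as the benchmark for model-free algorithms. Its sample complexity is shown there to be at most of order $L^{10T}\sigma^2/\epsilon^2$, up to polynomial factors, for noise level $\sigma$ and error $\epsilon$. The accompanying lower bound, of order $L^{2T}\sigma^2/\epsilon^2$, uses a linear system whose state diverges. That paper attributes the exponential cost to this divergence and notes that it disappears when $L\le1$.

These bounds leave open how many rollouts a given system needs, particularly when its state does not diverge and its policy is good. We answer this question up to subexponential factors.

**Main results.** Let $g(p)$ be the exponential growth rate of the $p$th moment of the product of closed-loop Jacobians. For nondegenerate systems with bounded dynamics and Gaussian noise, we prove the following:

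- For every fixed error and confidence, the model-based estimator needs $n=e^{(h+o(1))T}$ rollouts, where
$$h=\inf_{1<p\le2}\frac{\max\{g(p),0\}}{p-1}.$$
We also find the rate for exponentially small $\epsilon$.
- If the state contains an angle, then $h>0$ for every policy. The finite-difference estimator needs only $O(T^6/\epsilon^4)$ rollouts on the same systems.
- If the policy also drives the noiseless system to equilibrium, then as $\sigma\to0$, $e^h$ is asymptotically between the smallest and largest unstable multipliers of the saddles with one unstable direction.

Thus $e^h$ is exactly how far the base $L^{10}$ can be lowered. On systems with an angle, it cannot be lowered to one by stabilizing the policy or reducing the noise.

**Motivation for going beyond variance.** A large moment does not imply a large sample complexity, since it may come from events that affect neither the sample nor the mean. Section 5 gives a system with exponentially growing variance and polynomial sample complexity. A lower bound must therefore show that, at *every* sample size below the threshold, large gradients occur and fail to cancel.

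**Related work.** Exploding pathwise gradients have been attributed to chaos (Parmas et al., 2018; Metz et al., 2021) and to stiffness or discontinuity (Suh et al., 2022; Onoda et al., 2026). Zhang and Zou (2026) bound their amplification by a uniform Jacobian norm. In sensitivity analysis, Eyink et al. (2004) observe power-law tails for the Lorenz system, and Chandramoorthy et al. (2018) and Fang and Giles (2020) derive costs from exponential variance growth. Assaraf et al. (2018) give sufficient conditions for bounded moments of the tangent process of a diffusion, and study its tails numerically. To our knowledge, no earlier work gives matching high-probability bounds for individual systems.

Moment Lyapunov exponents are classical (Arnold, 1984), as is their connection to power-law tails (Kesten, 1973). Sample-size thresholds of a similar form are known for sums of positive random exponentials (Ben Arous et al., 2005) and for importance sampling (Chatterjee and Diaconis, 2018). Here, each summand is itself a signed sum of order $T^2$ dependent matrix products. Li (1994) showed that topology obstructs moment stability of stochastic flows, and our inequality $g(1)\ge0$ is a discrete-time version of that observation. Our technical lemmas adapt the gluing argument of Feng (2009) and the differentiability argument of Heurteaux (1998). The escape estimate in Appendix C is of the type proved by Kifer (1981).

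## 2 Preliminaries

The state space $S$ is a product of $d$ factors, each a line or a circle $\mathbb R/2\pi\mathbb Z$. Given dynamics $f$, a reward $R$, and a policy $\pi_\theta$, write $f_\theta(s)=f(s,\pi_\theta(s))$ and $R_\theta(s)=R(s,\pi_\theta(s))$. From a fixed $s_0$, the state evolves by
$$s_{t+1}=f_\theta(s_t)+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,\sigma^2I)\ \text{i.i.d.},\quad\sigma>0.$$
The return is $\hat J(\theta)=\sum_{t<T}R_\theta(s_t)$, and $J(\theta)=\mathbb E\hat J(\theta)$.

Fix $\theta$, and let $F=f_\theta$, $A(s)=\nabla_sF(s)$, and $\Pi_t=A(s_t)\cdots A(s_1)$, with $\Pi_0=I$. Norms are Euclidean or operator norms, and $x^+=\max\{x,0\}$. For $p>0$, the sequence
$$Z_t(p)=\sup_s\mathbb E[\|\Pi_t\|^p\mid s_0=s]$$
is submultiplicative by the Markov property. The *moment Lyapunov exponent* is
$$g(p)=\lim_{t\to\infty}t^{-1}\log Z_t(p)=\inf_{t\ge1}t^{-1}\log Z_t(p).$$

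## 3 Policy Gradient Algorithms

We consider two of the estimators in Bastani (2020).

**Model-based policy gradient.** The estimator $\hat D_{\rm MB}$ averages $\nabla_\theta\hat J(\theta)$ over $n$ independent noise sequences. For a unit vector $e$ in parameter space, let
$$b(s)=\partial_ef_\theta(s),\qquad r(s)=\partial_eR_\theta(s),\qquad\gamma(s)=\nabla_sR_\theta(s).$$
The derivative of one return in direction $e$ is
$$G=\sum_{t<T}\big(r(s_t)+\gamma(s_t)^\top u_t\big),\qquad u_0=0,\quad u_{t+1}=A(s_t)u_t+b(s_t).$$
Backpropagation uses the adjoint recursion $w_T=0$, $w_t=A(s_t)^\top w_{t+1}+\gamma(s_t)$.

**Finite-difference policy gradient.** The estimator $\hat D_{\rm FD}$ takes central differences with step $\lambda$ in each coordinate of $\theta$. It estimates each value of $J$ from $n$ independent rollouts.

## 4 Main Results

**Sample complexity.** We use the same notion as Bastani (2020).

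**Definition 4.1.** The sample complexity $n(\epsilon,\delta)$ of an estimator $\hat D$ is the least $n$ for which $\Pr[\|\hat D-\nabla_\theta J\|\ge\epsilon]\le\delta$.

**Assumptions.** The first assumption prevents the state from diverging.

**Assumption 4.2.** The set $F(S)$ has compact closure. For parameters near $\theta$, the reward $R_\theta$ is bounded, and $f_\theta,R_\theta$ are $C^2$ in $(s,\theta)$ with bounded first and second derivatives.

From now on, $L\ge1$ bounds $\|A(s)\|$. A lower bound for individual systems must also exclude cases such as a constant reward. Given $s_1,\dots,s_m$, define:

- $U(u,\alpha)$, the result of applying $u\mapsto A(s_t)u+\alpha b(s_t)$ for $t=1,\dots,m$;
- $W(w,\alpha)$, the result of applying $w\mapsto A(s_t)^\top w+\alpha\gamma(s_t)$ for $t=m,\dots,1$.

**Assumption 4.3.** There are $e$ and $m$ such that the following holds when $s_1,\dots,s_m$ are i.i.d. with a positive density. For each nonzero $(u,\alpha)\in\mathbb R^{d+1}$, both $U(u,\alpha)$ and $W(u,\alpha)$ have probability zero of lying in any given affine hyperplane.

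This is a reachability and observability condition, and it does not involve $\sigma$. For real-analytic systems, it just says that the possible values do not all lie in one hyperplane. Both assumptions are in force throughout.

**Main theorems.** For $\kappa\ge0$, let
$$h(\kappa)=\inf_{1<p\le2}\frac{g(p)^++p\kappa}{p-1}.$$

**Theorem 4.4.** *For a constant $C$ depending only on the system, and every $p\in(1,2]$,*
$$n_{\rm MB}(\epsilon,\delta)\le1+\left(\frac{CT^{2p}e^{Tg(p)^+}}{\delta\epsilon^p}\right)^{1/(p-1)}.\tag{1}$$
*Suppose that $g(2)>0$, and let $\epsilon_T=\epsilon_0e^{-\kappa T}$ with $\epsilon_0>0$ and $\kappa\ge0$. Then, for every $0<H<h(\kappa)$,*
$$\max_{n\le e^{HT}}\ \sup_y\ \Pr\big[\|\hat D_{\rm MB}-y\|\le\epsilon_T\big]\to0\qquad(T\to\infty).\tag{2}$$
*Consequently, $T^{-1}\log n_{\rm MB}(\epsilon_T,\delta)\to h(\kappa)$ for every $\delta\in(0,1)$.*

If $g(2)\le0$, then (1) is polynomial in $T$ and $h(0)=0$. So for fixed $\epsilon$, the rate is $h(0)$ in all cases.

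We say the system *has an angle* if its first coordinate $\vartheta$ is circular and $F$ updates it to $\vartheta+\Gamma(s)$, for a bounded $C^1$ function $\Gamma:S\to\mathbb R$.

**Theorem 4.5.** *If the system has an angle, then $g(1)\ge0$ and $h(0)>0$. Moreover, $h(0)\ge-g(q)/(1-q)$ for every $q\in(0,1)$.*

We say the policy is *convergent* if two conditions hold. First, some bounded Lipschitz function $V$ satisfies $V(F(s))<V(s)$ except at finitely many fixed points of $F$. Second, the Jacobians at these points have no eigenvalue of modulus one. A fixed point is a *simple saddle* if exactly one eigenvalue, counted with multiplicity, has modulus greater than one. This modulus is its *multiplier*.

**Theorem 4.6.** *Suppose the system has an angle and the policy is convergent. Then there is a simple saddle. If $\mu_{\min}$ and $\mu_{\max}$ are the extreme multipliers of the simple saddles, then*
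$$\log\mu_{\min}\le\liminf_{\sigma\to0}h(0)\le\limsup_{\sigma\to0}h(0)\le\log\mu_{\max}.$$
*For small $\sigma$, $\|\Pi_t\|$ nevertheless tends to zero exponentially fast, almost surely.*

For comparison, the standard likelihood-ratio calculation (Glynn, 1990) gives:

**Proposition 4.7.** *For a fixed system, $\epsilon\le1$, and a suitable $\lambda$, we have $n_{\rm FD}(\epsilon,\delta)=O(T^6\log(2/\delta)/\epsilon^4)$.*

**Remark 4.8.** Like Bastani's lower bound, ours concerns the sample mean of pathwise gradients. It does not cover clipped or truncated variants. The horizon at which (2) takes effect depends on $\sigma$ and $s_0$, and may be very long if $s_0$ is deep inside a basin of attraction. Proposition 6.2 gives an example in which exponential growth begins at $T=O(\log(1/\sigma))$.

**Proof strategy.** The upper bound follows from a moment inequality. For the lower bound, we resample short windows of states. This shows that a large Jacobian product produces a large $u_t$, and that a large $u_t$ spreads out the law of $G$, whatever happens before and after.

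It remains to estimate how often large products occur. If $\kappa+g(1)^+>0$, a large deviation estimate is enough. If $\kappa=g(1)=0$, which is the boundary case in Theorem 4.5, we cannot afford a subexponential loss. There we use a stopping argument to show that $u_t$ reaches size $\ell$ with probability at least of order $\min\{1,T/\ell\}$.

## 5 Discussion

**Dependence on $T$.** For fixed $\epsilon$, the threshold is set by the first moment. If $g(1)<0$, then (1) is polynomial for some $p>1$. If $g(1)>0$, then $h(0)>0$.

The variance, in contrast, is $e^{(g(2)+o(1))T}$ whenever $g(2)>0$. The upper bound is in Appendix A. The lower bound follows from Chebyshev's inequality, since $h(\kappa)=g(2)+2\kappa$ for large $\kappa$.

For example, take $f_\theta(s)=\theta+\xi\sin s$ and $R=-\cos s$ on the circle. Assumption 4.3 holds with $m=2$. As $\sigma\to\infty$, the transition density converges uniformly to the uniform density. Hence $g(p)\to\log\mathbb E|\xi\cos X|^p$ for uniform $X$. This limit is $\log(2\xi/\pi)$ at $p=1$ and $\log(\xi^2/2)$ at $p=2$. So for $\sqrt2<\xi<\pi/2$ and large $\sigma$, the variance is exponential and the sample complexity is polynomial.

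**Dependence on $\epsilon$.** Suppose $g(1)<0<g(2)$, and let $p_0\in(1,2)$ be the zero of $g$. By convexity, $h(\kappa)=\kappa p_0/(p_0-1)$ for $0<\kappa\le(p_0-1)g'(p_0)$. In this range,
$$n_{\rm MB}=\epsilon^{-p_0/(p_0-1)+o(1)}.$$
In the example above, $p_0$ can be made arbitrarily close to one. The familiar $\epsilon^{-2}$ can therefore be replaced by an arbitrarily large power of $1/\epsilon$, worse than the $\epsilon^{-4}$ of finite differences.

**Dependence on $\sigma$.** Theorem 4.6 has a simple interpretation. A rollout stays near a simple saddle for $t$ steps with probability about $\mu^{-t}$, and its gradient grows by $\mu^t$ meanwhile. So the largest of $n$ gradients is of order $n$, and averaging does not help until $n$ is about $\mu^T$. Reducing the noise changes how often the saddle is reached, but it leaves this balance unchanged.

## 6 Examples

**Inverted pendulum.** We use the OpenAI Gym constants and smooth the speed limit. For $s=(\vartheta,\omega)$, $|a|\le2$, and $\Delta=0.05$, let
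$$f(s,a)=(\vartheta+\Delta v,\ v),\qquad v=8\tanh\frac{\omega+\Delta(15\sin\vartheta+3a)}{8}.$$
Let $R$ and $\pi_\theta$ be real-analytic, periodic in $\vartheta$, and bounded together with their first two derivatives. We require two further conditions:

- Upright is preferred to hanging: $\inf_{\omega,a,a'}[R((0,\omega),a)-R((\pi,\omega),a')]>0$.
- Some parameter direction $e$ satisfies $\partial_e\pi_\theta(s)>0$ for all $s$.

Any $\tanh$ network with inputs $(\cos\vartheta,\sin\vartheta,\tanh\omega)$ and output in $[-2,2]$ qualifies, with $e$ the bias of its output unit. Periodicity matters here, and it is absent from the experiment in Bastani (2020), which treats the angle as a real number.

**Corollary 6.1.** *For every such reward and policy, every $s_0$, and every $\sigma>0$, there is $h>0$ such that $n_{\rm MB}(\epsilon,\delta)=e^{(h+o(1))T}$ for all $\epsilon>0$ and $\delta\in(0,1)$.*

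**Heading control.** On the circle, let $f(s,a)=s+a$, $\pi_\theta(s)=\theta+\frac12\sin s$, $R=-\cos s$, and $\theta=0$. Without noise, this policy steers every state except $0$ to the goal $s=\pi$. Assumption 4.3 holds with $m=2$, and Theorem 4.6 with $V=\cos s$ gives $h(0)\to\log(3/2)$. We also have a bound for short horizons.

**Proposition 6.2.** *Let $s_0=0$. There is an absolute constant $c>0$ such that, whenever $\sigma\le c$, $T\le1/\sigma$, and $1\le n\le\sigma(3/2)^{T-1}$,*
$$\Pr\big[|\hat D_{\rm MB}-\nabla_\theta J|\ge c/\sigma\big]\ge c.$$

In this range, the error floor rises as the system becomes more deterministic.

## 7 Conclusion

We have determined the exponential rate of the model-based policy gradient's sample complexity for each nondegenerate system. The rate can be zero when the variance explodes, and positive when almost every trajectory is stable. It remains open to find the corresponding rates for clipped gradients and for noise acting on only some coordinates.

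## A Proof of Theorem 4.4

**Preliminaries.** Positive constants $c,C$ may change between occurrences, but never depend on $T$ or $n$. Let $P$ be the transition kernel. Since $F(S)$ has compact closure, the infimum and supremum over $s$ of the transition densities are positive and integrable. So there are probability measures $\nu,\bar\nu$ with positive densities such that
$$c\nu\le P(s,\cdot)\le C\bar\nu\qquad\text{for all }s.\tag{3}$$
Write $\Pr_\nu$ for the law of the chain with $s_1\sim\nu$, and let $z_t(p)=\mathbb E_\nu\|\Pi_t\|^p$.

For $j\ge1$, split the infinite path into the *past* $(s_t)_{t<j}$, the *window* $(s_j,\dots,s_{j+m-1})$, and the *future* $(s_t)_{t\ge j+m}$. Applying (3) $m+1$ times gives
$$c\,\nu^{\otimes m}\otimes{\Pr}_\nu\ \le\ \text{Law}(\text{window, future}\mid\text{past})\ \le\ C\,\bar\nu^{\otimes m}\otimes{\Pr}_{\bar\nu}.\tag{4}$$
This also holds when $j-1$ is a stopping time.

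Let $Q(X;x)=\sup_y\Pr[|X-y|\le x]$. We use Lemmas F.1–F.3, which depend only on these preliminaries. Lemma F.1 defines a function $\beta$ with $\beta(\eta)\to0$ as $\eta\to0$, and a constant $\eta_0$.

**Upper bound on the sample complexity.** The vector $\nabla_\theta\hat J$ is a sum of at most $T^2$ terms. Each is bounded by a constant times the norm of a product of consecutive Jacobians. Minkowski's inequality and Lemma F.2 give
$$\mathbb E\|\nabla_\theta\hat J\|^p\le CT^{2p}e^{Tg(p)^+}.$$
Its mean is $\nabla_\theta J$, by bounded convergence. Independent centered real variables satisfy $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). Applying this coordinatewise and using Markov's inequality,
$$\Pr[\|\hat D_{\rm MB}-\nabla_\theta J\|\ge\epsilon]\le\frac{CT^{2p}e^{Tg(p)^+}}{n^{p-1}\epsilon^p}.$$
This proves (1).

**Large products give large sensitivities.** Let $\Pi'_k$ be the product of the Jacobians at the first $k$ future states. Let the event $\mathcal E$ and the finite index $K$ be determined by the future. We claim that
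$$\Pr\big[\mathcal E,\ \|u_{j+m+K}\|\ge\eta_0\|\Pi'_K\|\ \big|\ \text{past}\big]\ge c\,{\Pr}_\nu[\mathcal E].\tag{5}$$
Indeed, $u_{j+m+K}=\Pi'_KU(u_j,1)+y$, where $y$ is determined by the future. Under the product measure on the left of (4), fix the future and project onto a top left singular vector of $\Pi'_K$. Since $\|(u_j,1)\|\ge1$, Lemma F.1 gives the required inequality with probability at least $1/2$.

**Large sensitivities do not cancel.** Let $E_\ell=\{\max_{1\le j\le T-m}\|u_j\|\ge\ell\}$ and $\psi(\ell)=\Pr[E_\ell]$. We claim that for all $y$ and all $x\ge0$,
$$\Pr[E_\ell,\ |G-y|\le x]\le C\beta\Big(\frac{x+C}{\ell}\Big)\psi(\ell).\tag{6}$$
Let $j$ be the first index with $\|u_j\|\ge\ell$. Since $u_j$ depends only on earlier states, $j-1$ is a stopping time. The two recursions give
$$w_t^\top u_t-w_{t+1}^\top u_{t+1}=\gamma(s_t)^\top u_t-w_{t+1}^\top b(s_t).$$
Summing over $t\ge j$, we obtain on $E_\ell$
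$$G=\sum_{t<j}\big(r(s_t)+\gamma(s_t)^\top u_t\big)+u_j^\top W(w_{j+m},1)+\sum_{t=j}^{T-1}\big(r(s_t)+w_{t+1}^\top b(s_t)\big).$$
The first sum is determined by the past. In the last sum, the terms with $t\ge j+m$ are determined by the future, and the others total at most $C\|(w_{j+m},1)\|$ in absolute value. So, given the past and future, $|G-y|\le x$ confines $u_j^\top W(w_{j+m},1)$ to an interval of radius $(x+C)\|(w_{j+m},1)\|$. The right side of (4) and Lemma F.1 now give (6).

Let $\Sigma_n=ne^\top\hat D_{\rm MB}$, a sum of $n$ independent copies of $G$. Decompose according to the first rollout in which $E_\ell$ occurs, and condition on the other rollouts. Then (6) gives
$$Q(\Sigma_n;x)\le(1-\psi(\ell))^n+C\beta\Big(\frac{x+C}{\ell}\Big).\tag{7}$$

By (6), there is also $\eta_1>0$ such that $1-Q(G;\eta_1\ell)\ge\psi(\ell)/2$ for all large $\ell$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that
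$$Q(\Sigma_n;x)\le\frac{Cx}{x'\sqrt{n(1-Q(G;x'))}}\qquad(0<x'\le x).$$
Hence, for large $\ell$ and $x\ge\eta_1\ell$,
$$Q(\Sigma_n;x)^2\le\frac{Cx^2}{n\ell^2\psi(\ell)}.\tag{8}$$

**Lower bound for bounded $n$.** To prove (2), it suffices to show that $Q(\Sigma_n;n\epsilon_T)\to0$ uniformly over $n\le e^{HT}$. Since $h(\kappa)\ge2\kappa$, we may assume $H>\kappa$.

Fix $\ell$. Since $g(2)>0$, some $k$ satisfies $\Pr_\nu[\|\Pi_k\|\ge\ell/\eta_0]>0$. Applying (5) to successive stretches of $m+k$ steps shows that $\psi(\ell)\to1$ as $T\to\infty$. As $\ell$ is arbitrary, (7) gives $Q(\Sigma_n;n\epsilon_0)\to0$ for each fixed $n$. It remains to treat $n\ge n_0$, for a constant $n_0$ as large as we like.

**Lower bound when $\kappa+g(1)^+>0$.** For $\tau\in[0,1]$ and $p\in[1,2]$, let
$$\varphi_\tau(p)=\tau g(p)+p\kappa-(p-1)H.$$
We have $\max_\tau\varphi_\tau(p)>0$ for each $p$. This follows from $H<h(\kappa)$ if $p>1$, and from the case assumption if $p=1$. Since $\varphi$ is continuous, convex in $p$, and linear in $\tau$, the minimax theorem gives $\tau$ with $\min_p\varphi_\tau(p)>0$. By continuity, we can take $0<\tau<1$.

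If $\tau g'(1)>H-\kappa$, decrease $\tau$ until equality holds. The minimum is then attained at $p=1$. It is still positive, because $\varphi_\tau(1)$ is linear in $\tau$ and $\varphi_0(1)\ge0$.

We may thus assume $\varphi_\tau'(1)\le0$. A minimizer $p$ then satisfies
$$\tau g'(p)\le H-\kappa,\qquad\text{with equality unless }p=2.\tag{9}$$
Also, $g'(p)>0$. For $p<2$ this follows from (9). For $p=2$, convexity and $g(0+)\le0$ give $2g'(2)\ge g(2)>0$.

Fix $0<\eta<\min\{g'(p),\varphi_\tau(p)/4\}$, and set
$$k=\lceil\tau H^{-1}\log n\rceil,\qquad\ell=\eta_0e^{k(g'(p)-\eta)},\qquad x=\epsilon_0n^{1-\kappa/H}.$$
Since $n\le e^{HT}$, we have $x\ge n\epsilon_T$, and $k\le T-2m-1$ for large $T$. As $n$ grows, $\ell\to\infty$, and $\ell/x\to0$ by (9). Lemma F.3 and (5) with $j=1$ give
$$\psi(\ell)\ge ce^{k(g(p)-pg'(p)-p\eta)}.$$
Substituting into (8) yields $Q(\Sigma_n;x)^2\le Cn^{B/H}$, where
$$B=H-2\kappa-\tau g(p)-(2-p)\tau g'(p)+4\eta=-\varphi_\tau(p)+4\eta<0.$$
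The second equality uses (9). This proves (2) in this case.

**Lower bound when $\kappa=0$ and $g(1)\le0$.** Since $h(0)>0$, we must have $g(1)=0$. Convexity then gives $h(0)=g'(1)$. Choose $H<H'<g'(1)$. Because $g$ is differentiable at $1$, there is $q\in(0,1)$ with $g(q)<-(1-q)H'$.

Fix $\tau\in(H/H',1)$, let $k=\lceil\tau T\rceil$, and consider any $1<\ell\le e^{H'k}$. For a small constant $\eta_2\in(0,1)$, let $K$ be the first $t$ with $\|\Pi_t\|\notin(\eta_2,\ell)$, capped at $k$. Let $\mathcal E=\{\|\Pi_K\|\ge\ell\}$. Lemma F.2 and the strong Markov property give
$$c\le z_k(1)\le C\,\mathbb E_\nu\|\Pi_K\|\le C\big(\eta_2+L\ell\,{\Pr}_\nu[\mathcal E]+\ell^{1-q}z_k(q)\big).$$
The three terms correspond to exiting below, exiting above, and not exiting. The last is at most $Ce^{k((1-q)H'+g(q))}$, which tends to zero. So for small $\eta_2$ and large $T$, we have $\Pr_\nu[\mathcal E]\ge c/\ell$, uniformly in $\ell$. Also, from any initial state, $\Pr[K>t]\le\eta_2^{-q}Z_t(q)$. Since $g(q)<0$, this gives $\mathbb EK\le C$.

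Now divide one rollout into trials, the first starting at $j=1$. A trial starting at $j$ consists of a window followed by $K$ future states, with $K$ computed from the products $\Pi'_t$. It *succeeds* if $\|u_{j+m+K}\|\ge\eta_0\ell$, and the next trial starts at $j+m+K$. Given its past, a trial has mean length at most $C$, and by (5) it succeeds with probability at least $c/\ell$.

Call a trial *early* if it starts by time $T-k-2m$. An early success implies $E_{\eta_0\ell}$. By Markov's inequality, for some $N\ge cT$ the first $N$ trials are all early with probability at least $3/4$. So for each $i\le N$, with probability at least $3/4-\psi(\eta_0\ell)$, trial $i$ is early and all previous trials have failed. Summing over the index of the first success,
$$\psi(\eta_0\ell)\ge N\big(\tfrac34-\psi(\eta_0\ell)\big)\frac c\ell,\qquad\text{and hence}\qquad\psi(\eta_0\ell)\ge\min\Big\{\frac12,\frac{cT}\ell\Big\}.$$
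For a fixed $M>1$, take $\eta_0\ell=Mn$. This is allowed for all $n\le e^{HT}$ when $T$ is large, since $H'\tau>H$. By (7),
$$Q(\Sigma_n;n\epsilon_0)\le e^{-\min\{n/2,\ cT/M\}}+C\beta\Big(\frac{\epsilon_0+C}{M}\Big).$$
Taking $M$, then $n_0$, and then $T$ large makes the right side arbitrarily small. This proves (2). Together, (1) and (2) give the limit. ∎

## B Proof of Theorem 4.5

**Constructing a martingale.** By (3), the oscillation of $P^k\Gamma$ decays geometrically in $k$. For bounded $\Phi$, differentiating the Gaussian density gives
$$\nabla P\Phi(s)=\sigma^{-2}A(s)^\top\mathbb E[\Phi(F(s)+\zeta)\zeta].$$
Its norm is at most $C$ times the oscillation of $\Phi$. Therefore
$$\chi=e_1+\sum_{k\ge0}\nabla P^k\Gamma$$
is bounded and continuous, where $e_1$ is the angular coordinate vector. Its first component averages to one over $\vartheta$, so $\chi\not\equiv0$.

The chain rule gives $\nabla P\Phi=A^\top P\nabla\Phi$ for $C^1$ functions with bounded gradient. Also, $A^\top e_1=e_1+\nabla\Gamma$. Hence $A^\top P\chi=\chi$, and $M_t=\chi(s_{t+1})^\top\Pi_t$ is a martingale under $\Pr_\nu$.

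**Bounding $g(1)$.** We have $Cz_t(1)\ge\mathbb E_\nu\|M_t\|\ge\mathbb E_\nu\|M_0\|>0$, so $g(1)\ge0$. For $q<1<p$, convexity gives $(p-1)g(q)+(1-q)g(p)\ge0$. Thus $h(0)\ge-g(q)/(1-q)$.

**Positivity of $h(0)$.** If $g(1)>0$, then Jensen's inequality gives $g(p)\ge pg(1)$ for $p>1$, so $h(0)\ge2g(1)$.

Suppose $g(1)=0$. By Lemma F.2, $M_t$ is bounded in $L^1$, so it converges almost surely. Choose $c_1>0$ with $\nu(\|\chi\|\ge c_1)>0$, and apply (4) with $j=t+1$. Both $M_{t-1}$ and $\Pi_t$ are determined by the past, while
$$M_{t+m}=\chi(s_{t+m+1})^\top A(s_{t+m})\cdots A(s_{t+1})\Pi_t.$$
Multiplying by a top right singular vector of $\Pi_t$ and using Lemma F.1 gives
$$\Pr\big[\|M_{t+m}-M_{t-1}\|\ge\eta_0c_1\|\Pi_t\|\ \big|\ \text{past}\big]\ge c.$$
So $\|\Pi_t\|\to0$ in probability. Since $\|\Pi_t\|^{1/2}$ is bounded in $L^2$, we get $z_t(1/2)\to0$. Lemma F.2 then forces $g(1/2)<0$, and $h(0)\ge-2g(1/2)>0$. ∎

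## C Proof of Theorem 4.6

**Preliminaries.** Constants in this section do not depend on $\sigma\le1$. At the fixed point $x_i$, let $\rho_i$ be the spectral radius of $A(x_i)$. Let $\Lambda_i$ be the product of the moduli of its unstable eigenvalues, with $\Lambda_i=1$ if there are none. We claim that for $p\in(0,2]$,
$$\limsup_{\sigma\to0}g(p)\le g_0(p):=\max_i\,(p\log\rho_i-\log\Lambda_i).\tag{10}$$
Fix $\eta>0$. Choose small convex open neighborhoods $O_i$ of $x_i$ on which $\|A(s)\|\le\rho_i+\eta$ in a norm adapted to $x_i$. Take them small enough that $F(O_i)$ has positive distance from $O_{i'}$ for $i'\ne i$.

**Bounding the time near a fixed point.** After shrinking $O_i$, we claim that
$$\Pr[s_j,\dots,s_{j+l-1}\in O_i\mid s_{j-1}]\le C\sigma^{-d}e^{\eta l}\Lambda_i^{-l}.\tag{11}$$
We may assume $\Lambda_i>1$. Split $\mathbb R^d=E^u\oplus E^s$ and $A(x_i)=A_u\oplus A_s$ into unstable and stable parts. Choose norms in which $A_u^{-1}$ and $A_s$ are strict contractions, and let $|\cdot|$ be their maximum.

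For any small $\eta'$, shrinking $O_i$ ensures the following. If two points of $O_i$ differ by $y$, then their images under $F$ differ by $y'$ with $|y'-A(x_i)y|\le\eta'|y|$. Consequently, $|y^s|\le|y^u|$ implies
$$|y'^s|\le|y'^u|\qquad\text{and}\qquad|y'^u|\ge(1-\eta')|A_uy^u|.$$

Fix the noises $\zeta_j,\zeta_{j+1},\dots$ and a slice parallel to $E^u$. Consider the starting points $s_j$ in this slice whose first $l$ states lie in $O_i$. Let $X_t$ be the projection onto $E^u$ of their positions at time $t$. By the inequalities above, following trajectories backward defines a $(1-\eta')^{-1}$-Lipschitz map from $X_{t+1}$ onto $A_uX_t$. Therefore
$$\Lambda_i\operatorname{vol}(X_t)\le(1-\eta')^{-d}\operatorname{vol}(X_{t+1}).$$
Iterating and integrating over slices, the surviving starting points have volume at most $Ce^{\eta l}\Lambda_i^{-l}$. The conditional density of $s_j$ is at most $C\sigma^{-d}$, so (11) follows.

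**Bounding the moments.** Let $k=\lceil\sigma^{-1/4}\rceil$. Except with probability $2dke^{-1/(2d\sigma)}$, we have $\|\zeta_t\|\le\sqrt\sigma$ for all $t<k$. On this event, $s_1,\dots,s_k$ lie in a fixed compact set, and for $1\le t<k$,
$$V(s_{t+1})\le V(s_t)-c\,\mathbf 1\{s_t\notin\textstyle\bigcup_iO_i\}+C\sqrt\sigma.$$
Since $k\sqrt\sigma\to0$, at most a constant number $N$ of these states lie outside $\bigcup_iO_i$. For small $\sigma$, the others form at most $N+1$ runs, each within a single $O_i$. There are at most $(Ck)^{N+1}$ such itineraries.

For each itinerary, bound its probability by applying (11) to its runs. Bound $\|\Pi_k\|$ by $C$ times the product of $(\rho_i+\eta)^l$ over its runs. This gives
$$Z_k(p)\le(Ck\sigma^{-d})^{N+1}\Big(e^\eta\max_i\frac{(\rho_i+\eta)^p}{\Lambda_i}\Big)^k+2dkL^{2k}e^{-1/(2d\sigma)}.$$
Now use $g(p)\le k^{-1}\log Z_k(p)$, let $\sigma\to0$, and then let $\eta\to0$. This proves (10).

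**Bounding $h(0)$.** At $p=1$, the $i$th term in (10) is zero for a simple saddle and negative otherwise. Since $g(1)\ge0$, a simple saddle exists. Thus $g_0(p)=(p-1)\log\mu_{\max}$ for $p$ slightly above one, and $g_0(q)=(q-1)\log\mu_{\min}$ for $q$ slightly below one. Both bounds follow from
$$-\frac{g(q)}{1-q}\le h(0)\le\frac{g(p)^+}{p-1}.$$
Finally, $g(q)<0$ for small $\sigma$. Markov's inequality and the Borel–Cantelli lemma then give exponential decay of $\|\Pi_t\|$. ∎

## D Proof of Proposition 4.7

Write $J$ as the integral of $\sum_tR_\theta(s_t)$ against the density of the state sequence, and differentiate twice with the states held fixed. The sum of rewards and its first two derivatives are $O(T)$. The gradient of the log density is a sum of at most $T$ martingale differences with bounded second moments. Its Hessian has expected norm $O(T)$. Hence $\|\nabla^2J\|\le CT^2$ near $\theta$.

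With $\lambda=c\epsilon/T^2$, the bias of the central differences is at most $\epsilon/2$. Each sampled difference quotient is bounded by $CT/\lambda$. By Hoeffding's inequality, $O(T^2\lambda^{-2}\epsilon^{-2}\log(2/\delta))$ samples suffice. ∎

## E Proofs for Section 6

**Proof of Corollary 6.1.** Assumption 4.2 holds, and the system has an angle with $\Gamma=\Delta v$. By Theorems 4.4 and 4.5, it remains to check Assumption 4.3. View $v$ as a function of $(s,\theta)$, and let $z=(\Delta,1)^\top$. Then
$$A=e_1e_1^\top+z\nabla v^\top,\qquad b=z\,\partial_ev,\qquad\partial_ev>0.$$
As $\omega\to\pm\infty$, we have $v\to\pm8$, and its first derivatives tend to zero. So $v$ is not constant along any direction with a nonzero $\omega$ component. It is not constant in $\vartheta$ either, since $|3a|\le6<15$. Hence the vectors $\nabla v(s)$ span $\mathbb R^2$.

It follows that the span of the matrices $A(s)$ contains $e_1e_1^\top$ and every $zy^\top$. For each $k\ge2$, the span of the products of $k$ Jacobians therefore contains
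$$(e_1e_1^\top)^{k-1}zy^\top=\Delta e_1y^\top\qquad\text{and}\qquad(ze_2^\top)^{k-1}zy^\top=zy^\top.$$
So it contains all $2\times2$ matrices.

Consequently, if either recursion has two possible outcomes after one or two steps, its outcomes after four steps do not lie on a line. By analyticity, Assumption 4.3 holds with $m=4$ once we exclude the case in which the first two steps each have only one outcome.

The forward step is $u\mapsto(e_1^\top u)e_1+z(u^\top\nabla v+\alpha\partial_ev)$. If it has one outcome, then letting $\omega\to\infty$ gives $u^\top\nabla v+\alpha\partial_ev\equiv0$. If the second step also has one outcome, then $(e_1^\top u)\partial_\vartheta v+\alpha\partial_ev\equiv0$. Integrating over $\vartheta$ gives $\alpha=0$, and the first identity gives $u=0$.

The backward step is $w\mapsto(e_1^\top w)e_1+\nabla((z^\top w)v+\alpha R_\theta)$. If it has one outcome, then the bounded function $(z^\top w)v+\alpha R_\theta$ has constant gradient, so it is constant. Comparing $\vartheta=0$ with $\vartheta=\pi$ as $\omega\to\infty$ gives $\alpha=0$, and then $z^\top w=0$. The same argument at the second step gives $\Delta e_1^\top w=0$, so $w=0$. ∎

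**Proof of Proposition 6.2.** All constants here are absolute. Lift the state to $\mathbb R$, so that $F(s)=s+\frac12\sin s$ and $G=\sum_tu_t\sin s_t$, with $u_t\ge0$. Negating the noise negates $G$. So $G$ is symmetric and $\nabla_\theta J=0$.

Let $\mu=3/2$ and $k=\lceil\log_\mu(n/\sigma)\rceil\le T-1$. For small $\sigma$, with probability at least $1/2$,
$$\max_{1\le t<T}|\zeta_t|\le\sigma^{3/4}\qquad\text{and}\qquad\sum_{t\ge1}(4/5)^t|\zeta_t|\le16\sigma.$$
Fix such noises, leaving $\zeta_0=s_1$ free.

For $y\in[0,1]$, solve the dynamics backward from $s_k=y$. Since $F'\ge5/4$ on $[-1,1]$, the states with $1\le t\le k$ remain in $[-1,1]$ and satisfy
$$-4\sigma^{3/4}\le s_t\le(4/5)^{k-t}+4\sigma^{3/4}.$$
Thus $\sum_{t\le k}s_t^2\le C$, because $k\le1/\sigma$. Since $F'(s)=\mu(1-O(s^2))$, any product of $l$ consecutive derivatives along this path lies in $[c\mu^l,\mu^l]$. So $u_t$ is of order $\mu^t$ for $1\le t\le k$, and $ds_1/dy$ is of order $\mu^{-k}\le\sigma$.

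At $y=0$ we have $|s_1|\le16\sigma$. Therefore the values of $\zeta_0$ giving $s_k\in[1/2,1]$ form an interval of length at least $c\mu^{-k}$ inside $[-C\sigma,C\sigma]$. This interval has probability at least $c\mu^{-k}/\sigma\ge c/n$.

On this event, all later states lie in $[1/2,\pi+4\sigma^{3/4}]$. After a bounded number of steps they stay above $2\pi/3$, where $F'\le3/4$. Hence $\sum_tu_t\le C(\mu^k+T)\le C\mu^k$. Since $\sin s_t\ge-4\sigma^{3/4}$ throughout,
$$G\ge u_k\sin(1/2)-4\sigma^{3/4}\sum_tu_t\ge c\mu^k\ge cn/\sigma.$$
So with constant probability, at least one of the $n$ rollouts has $|G_i|\ge cn/\sigma$. Lévy's inequality for independent symmetric variables, $\Pr[|\sum_iG_i|\ge x]\ge\frac12\Pr[\max_i|G_i|\ge x]$, completes the proof. ∎

## F Technical Lemmas (Products of Jacobians)

**Lemma F.1.** *There is a nondecreasing function $\beta$, with $\beta(\eta)\to0$ as $\eta\to0$, such that the following holds when $s_1,\dots,s_m$ are i.i.d. from $\nu$ or from $\bar\nu$. For every unit vector $x$ and nonzero $(u,\alpha)$,*
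$$Q\big(x^\top U(u,\alpha);\ \eta\|(u,\alpha)\|\big)\le\beta(\eta),$$
*and likewise for $W$. We fix $\eta_0\in(0,1)$ with $\beta(\eta_0)\le1/2$.*

*Proof.* By homogeneity, take $\|(u,\alpha)\|=1$. If the lemma fails, there are sequences with $\eta_k\to0$ and $\Pr[|x_k^\top U(u_k,\alpha_k)-y_k|\le\eta_k]\ge c$. Since $U$ is bounded, so is $y_k$. Pass to a subsequence along which $(x_k,u_k,\alpha_k,y_k)\to(x,u,\alpha,y)$. With probability at least $c$, infinitely many of these events occur, and then $x^\top U(u,\alpha)=y$. This contradicts Assumption 4.3. The proof for $W$ is the same. ∎

**Lemma F.2.** *The function $g$ is finite and convex on $(0,3]$. Both $z_t(p)$ and $Z_t(p)$ lie between $ce^{tg(p)}$ and $Ce^{tg(p)}$, uniformly over $t\ge0$ and $p\in(0,3]$.*

*Proof.* Write $\Pi_{t+m+t'}=X\Pi Y$, where $Y=\Pi_t$ and $\Pi$ is the product over the next $m$ states. Apply Lemma F.1, with $\alpha=0$, to top singular vectors of $X$ and $Y$. Under the product measure on the left of (4), the event
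$$\mathcal G=\{\|X\Pi Y\|\ge\eta_0\|X\|\|Y\|\}$$
has conditional probability at least $1/2$ given $X,Y$. So for measurable sets of matrices $\mathcal X,\mathcal Y$,
$$\mathbb E_\nu\big[\|\Pi_{t+m+t'}\|^p;\ \mathcal G,\ X\in\mathcal X,\ Y\in\mathcal Y\big]\ge c\,\mathbb E_\nu\big[\|\Pi_{t'}\|^p;\Pi_{t'}\in\mathcal X\big]\,\mathbb E_\nu\big[\|\Pi_t\|^p;\Pi_t\in\mathcal Y\big].\tag{12}$$

In particular, $z_{t+m+t'}\ge c_0z_tz_{t'}$ for a constant $c_0>0$. Thus $y_t=c_0z_{t-m}$ is supermultiplicative for $t\ge m$. By (3), $z_t\le CZ_t$, so
$$y_t\le\limsup_{N\to\infty}y_{Nt}^{1/N}\le e^{tg(p)}.$$
Taking $t=m$ bounds $g$ from below, and $g(p)\le p\log L$ bounds it from above. Therefore $z_t\le Ce^{tg(p)}$.

Since $Z_t\ge e^{tg(p)}$, it remains to show $Z_t\le Cz_t$. The argument for (12), with $t'=0$ and an arbitrary initial state, gives $cZ_{t-1}\le Z_{t-1+m}\le CZ_t$. Hence
$$\phi(s):=\mathbb E[\|\Pi_t\|^p\mid s_1=s]\le L^pZ_{t-1}\le CZ_t.$$
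For any $M$, (3) now gives
$$Z_t\le C\int\phi\,d\bar\nu\le CMz_t+CZ_t\,\bar\nu(d\bar\nu/d\nu>M).$$
For large $M$, the last term is at most $Z_t/2$, as required. Finally, $g$ is a limit of the convex functions $t^{-1}\log z_t$. ∎

**Lemma F.3.** *The function $g$ is differentiable on $(0,3)$. For $p\in(0,3)$, $\eta>0$, and all large $k$,*
$${\Pr}_\nu\big[\|\Pi_k\|\ge e^{k(g'(p)-\eta)}\big]\ge ce^{k(g(p)-pg'(p)-p\eta)}.$$

*Proof.* Let $g'_-\le g'_+$ be the one-sided derivatives at $p$. Let $\varrho_t$ be the law of $t^{-1}\log\|\Pi_t\|$ under the probability measure $\|\Pi_t\|^p\,d\Pr_\nu/z_t(p)$. For each real $y$ and large $t$,
$$\int e^{yx}\,d\varrho_t(x)=\frac{z_t(p+y/t)}{z_t(p)}.$$
By Lemma F.2, every limit point of this sequence lies between $c$ and $C$ times $e^{\max\{yg'_-,\,yg'_+\}}$, with constants independent of $y$. So the $\varrho_t$ are tight, and the Laplace transform of every weak limit satisfies the same bounds.

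Letting $y\to\pm\infty$ shows that every weak limit is supported on $[g'_-,g'_+]$ and has mass at least $c$ at each endpoint. Thus, for each $\eta>0$ and all large $t$, $\varrho_t$ gives mass at least $c/2$ to the $\eta$-neighborhood of each endpoint.

Fix $\tau\in(0,1)$. Apply (12) with lengths $\lfloor\tau t\rfloor$ and $t-m-\lfloor\tau t\rfloor$, restricting the growth rates of $Y$ and $X$ to these two neighborhoods. On $\mathcal G$, the norm of the full product is within a constant factor of $\|X\|\|Y\|$. By Lemma F.2, for large $t$, $\varrho_t$ therefore gives mass at least $c'$ to the $2\eta$-neighborhood of $\tau g'_-+(1-\tau)g'_+$. Here $c'>0$ does not depend on $\tau$ or $\eta$.

If $g'_-<g'_+$, we could choose more than $1/c'$ disjoint neighborhoods of this kind, which is impossible. So $g$ is differentiable at $p$, and $\varrho_k$ converges to the point mass at $g'(p)$. For large $k$, it follows that
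$$\tfrac12z_k(p)\le e^{kp(g'(p)+\eta)}\,{\Pr}_\nu\big[\|\Pi_k\|\ge e^{k(g'(p)-\eta)}\big].$$
Lemma F.2 completes the proof. ∎
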